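# The Price of Descent in Incentive Design: The Social-Gradient Method Is Order-Optimal among Deterministic Descent Planners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who adjusts incentives along the gradient of the social cost lowers that cost in every strongly monotone game, without knowing the agents' costs. We determine how much faster a deterministic planner with the same guarantee can be when it observes equilibrium responses. Let $\kappa\ge 8$ and $K$ be the condition numbers of the game and of the social cost. The social-gradient method reduces the optimality gap by a factor $\varepsilon$ within $\lceil\kappa^2K\ln(1/\varepsilon)\rceil$ rounds. We construct one linear game with three agents on which every planner that guarantees descent, in all games with a given monotonicity constant, needs $\kappa^2K\ln(1/\varepsilon)/64$ rounds. This holds even if the planner receives exact hypergradients. If the gap may exceed its best past value by a fraction $\delta\in[0,1]$, the optimal number of rounds to halve it is $\Theta(\min\{\kappa^2K,\ \kappa\sqrt{K/\delta}\})$. For $\delta=0$ and large $\kappa$, the lower bound persists up to a constant when descent is required only in games of condition number at most $\kappa$, provided agents outnumber rounds by at least three.

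## I. Introduction

Incentive design asks a planner to choose prices or tolls under which the equilibrium of self-interested agents is socially optimal. When the agents' costs are private, the planner learns by issuing incentives and watching the response. Every trial is then imposed on a real population, so it matters whether a trial can make the outcome worse.

Vasileiou, Zhang and Zhang [1] showed that this risk can be avoided. Their *social-gradient flow* moves the incentive along the gradient of the social cost at the observed equilibrium. In every strongly monotone game it decreases the planner's objective, and it never uses the hypergradient, which is the derivative of that objective with respect to the incentive. They prove convergence but give no rate. We ask whether memory, model fitting or hypergradients could give a faster planner with the same descent guarantee.

Without that guarantee, fast methods are known for closely related problems. Ellipsoid methods induce a target flow in unknown routing games with polynomially many queries [2], [3], and [2] gives a lower bound linear in the number of edges. Inducing a target is also a nonexpansive fixed-point problem. There, Halpern's iteration [4] reduces the residual at rate $O(1/N)$ [5], [6]. This rate is optimal in high dimension [7], even with derivative information [8]. The slower rate $1/\sqrt N$ is tight for particular algorithms, such as the proximal point method on planar rotations [9].

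Sufficient conditions for a cost decrease at every experiment have been studied in real-time optimization [10]. The closest impossibility result we know is due to Jia, Shehu and Yao [11, Proposition 7.2]. They exhibit two monotone operators with the same history and arbitrarily different residuals at a candidate point. To our knowledge, the best rate compatible with guaranteed descent has not been determined in either the incentive or the fixed-point setting.

This paper determines it, up to absolute constants, for deterministic planners that observe equilibria.

1. The social-gradient method is within a factor 64 of every descent planner, including those with hypergradients, once $\kappa\ge8$ (Theorems 1 and 2). As a consequence, no deterministic fixed-point method whose residual never increases has a rate better than $1/\sqrt N$, already in $\mathbb R^3$ (Corollary 1).
2. We give matching bounds on the time to halve the gap when an overshoot $\delta\le1$ is tolerated (Theorem 3 and Corollary 2).
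3. Knowing a bound on the condition number does not help a descent planner when that bound is large and there are enough agents (Theorem 4).

The lower bounds use indistinguishable instances, as in [12], and a rotation, as in [9]. The game being played is fixed, linear and easy to identify. The planner is slowed by other games that agree with it on the explored region and would punish any large step.

**Notation.** Norms are Euclidean. We write $\mathrm DG$ for the Jacobian and $\operatorname{Sym}(A)=(A+A^\top)/2$. We identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and write $t_+=\max\{t,0\}$. An *$\epsilon$-mollifier* is a smooth, even probability density supported in the ball of radius $\epsilon$.

## II. Problem Formulation

We use the model of [1]. There are $n$ agents, whose joint action lies in a compact box $\mathcal X\subset\mathbb R^n$. Under an incentive $p\in\mathbb R^n$, agent $i$ minimizes $\ell_i(x)+p_ix_i$. We identify a game with its pseudo-gradient $G=(\partial\ell_i/\partial x_i)_i$. Every smooth $G$ arises in this way, by integrating $G_i$ in $x_i$. The *response* $x^*(p)\in\mathcal X$ is defined by
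$$\langle G(x^*(p))+p,\ x-x^*(p)\rangle\ge0\qquad\text{for all }x\in\mathcal X.\tag{1}$$

**Assumption 1.** $\mathrm DG$ is Lipschitz and $\operatorname{Sym}(\mathrm DG)\succeq\mu I$ on $\mathcal X$, where $\mu>0$.

**Assumption 2.** The social cost $\Phi$ is $\mu_\Phi$-strongly convex with an $L_2$-Lipschitz gradient on $\mathcal X$. Its minimizer $x^\dagger$ is interior.

Assumption 1 makes the response unique. For fixed $\mu$, let $\mathcal G$ be the class of games satisfying it. Let $\mathcal G_\kappa$ be the subclass with $\|\mathrm DG\|\le\kappa\mu$ on $\mathcal X$. Define
$$K=L_2/\mu_\Phi,\qquad Q=\kappa\sqrt K,\qquad V(x)=\Phi(x)-\Phi(x^\dagger),\qquad c^*=\min_{\partial\mathcal X}V .$$
Strong convexity gives
$$\|\nabla\Phi(x)\|^2\ge2\mu_\Phi V(x),\qquad V(x)\ge\tfrac{\mu_\Phi}{2}\|x-x^\dagger\|^2.\tag{2}$$

**Lemma 1.** *Let $G\in\mathcal G$, $x=x^*(p)$ and $x'=x^*(p')$. Then*

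*(i) $\langle p-p',x'-x\rangle\ge\mu\|x-x'\|^2$;*

*(ii) if $G\in\mathcal G_\kappa$ and $x,x'$ are interior, then $\|p-p'\|\le\kappa\mu\|x-x'\|$.*

Proofs omitted from the main text are in the Appendix.

A *planner* is a deterministic rule that knows $\mathcal X$, $\Phi$ and $\mu$ and starts from a given $p_0$. It observes $x_k=x^*(p_k)$ and chooses $p_{k+1}$ from the entire history. An *informed* planner also observes all existing derivatives of $G$ at $x_k$. At interior responses these determine the sensitivity $\mathrm Dx^*(p_k)=-\mathrm DG(x_k)^{-1}$, and hence the hypergradient.

Write $V_k=V(x_k)$, and call $p_0$ *admissible* if $2V_0<c^*$. For $\delta\in[0,1]$, a planner is *$\delta$-safe* on a class of games if
$$V_{k+1}\le(1+\delta)\min_{j\le k}V_j\qquad\text{for all }k,\tag{3}$$
for every game in the class and every admissible $p_0$. All its responses are then interior. The case $\delta=0$ is guaranteed descent. It is the discrete form of the invariance of sublevel sets in [1, Theorem 1].

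## III. Incentive Adaptation with Guaranteed Descent

We first record the rate of the Euler discretization of the social-gradient flow,
$$p_{k+1}=p_k+\frac{\mu}{L_2}\nabla\Phi(x_k).\tag{4}$$

**Theorem 1.** *Under Assumption 2, planner (4) is $0$-safe on $\mathcal G$. For every game in $\mathcal G_\kappa$ and every admissible $p_0$, it satisfies $V_N\le(1-Q^{-2})^NV_0$.*

*Proof.* Let $g=\nabla\Phi(x_k)$ and $d=x_{k+1}-x_k$. Lemma 1(i) gives $\langle g,d\rangle\le-L_2\|d\|^2$, so $V_{k+1}\le V_k-\frac{L_2}{2}\|d\|^2$. Lemma 1(ii) gives $\|d\|\ge\|g\|/(\kappa L_2)$, and (2) completes the proof. ∎

Our main result shows that this rate cannot be improved beyond a constant.

**Theorem 2.** *Let $\kappa\ge8$, $K\ge1$, $\mu=1$, $\mathcal X=[-\kappa,\kappa]^3$ and $\Phi(x)=x_1^2+x_2^2+Kx_3^2$.*

*(i) There are a linear game in $\mathcal G_\kappa$ and an admissible $p_0$ with $V_0=1$ on which every informed planner that is $0$-safe on $\mathcal G$ satisfies*
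$$V_N\ge\exp(-64N/Q^2)\qquad\text{for all }N.$$

*(ii) For each $\delta\in[0,1]$, there are a linear game in $\mathcal G_\kappa$ and an admissible $p_0$ with $V_0=1$ on which every informed planner that is $\delta$-safe on $\mathcal G$ satisfies*
$$V_N\ge1-N\Big(\frac{16}{Q^2}+\frac{6\sqrt\delta}{Q}\Big)\qquad\text{for all }N.$$

The game is chosen before the planner. The bounds therefore apply even to a planner designed for that game.

We describe the game for general $n\ge3$, since Section V uses it too. Write $x=(u,w)\in\mathbb C\times\mathbb R^{n-2}$, and take $\mu=1$, $\mathcal X=[-\kappa,\kappa]^n$ and
$$\Phi(u,w)=|u|^2+K\|w\|^2,\qquad M(u,w)=(Au,\,2w),\qquad A=1+\theta+\mathrm i\omega.\tag{5}$$
Here $\theta>0$, and $\omega\ge0$ is chosen so that $|A|=\lambda$, where $\max\{2,1+\theta\}\le\lambda\le\kappa$. Then $M\in\mathcal G_\kappa$ and $c^*=\kappa^2$.

Start from $p_0=-Mx_0$ with $x_0=(1,0)$. For a safe planner running on $M$, write $x_k=(u_k,w_k)$, so that $p_k=-Mx_k$. Put
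$$\rho_k=\min_{j\le k}|u_j|.$$
Then $V_0=\rho_0=1$ and $V_k\ge\rho_k^2$. At round $k$ the planner has seen nothing inside the cylinder $|u|<\rho_k$.

For the rest of this section, $n=3$, $\lambda=\kappa\ge8$, and the planner is informed and $\delta$-safe on $\mathcal G$. The proof uses three lemmas. Lemma 2 identifies responses that the planner cannot rule out. Lemma 3 uses two such responses to limit each step into the cylinder. Lemma 4 turns these limits into a rate.

**Lemma 2.** *Let $0<\rho<\rho_k$, and suppose $\hat x\in\mathcal X$ satisfies*
$$\langle Mx_{k+1}-My,\ \hat x-y\rangle\ge\|\hat x-y\|^2\quad\text{for all }y=(v,\xi)\in\mathbb R^3\text{ with }|v|\ge\rho.\tag{6}$$
*Then $\Phi(\hat x)\le V_k+\delta$.*

*Proof.* Let $q=Mx_{k+1}=-p_{k+1}$. By (6), the set
$$\{(y,My-y):|v|\ge\rho\}\cup\{(\hat x,q-\hat x)\}$$
is monotone. Extend it to a maximal monotone operator $B$. Such an operator has nonempty values and is locally bounded on the interior of the convex hull of its domain [13, Theorem 1]. Here that hull is $\mathbb R^3$.

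Let $B^0(y)$ be the least-norm element of $B(y)$. It is measurable, being the pointwise limit of the Yosida approximations. Define $\tilde G(y)=My$ if $|v|\ge\rho$, and $\tilde G(y)=y+B^0(y)$ otherwise. Then $\tilde G$ is locally bounded and $1$-strongly monotone, and
$$\langle\tilde G(y)-q,\ y-\hat x\rangle\ge\|y-\hat x\|^2\qquad\text{for all }y.\tag{7}$$

Let $G_\epsilon$ be the convolution of $\tilde G$ with an $\epsilon$-mollifier, where $\epsilon<\rho_k-\rho$. It is smooth and $1$-strongly monotone, so $G_\epsilon\in\mathcal G$. It equals $M$ on $\{|v|\ge\rho+\epsilon\}$, which is a neighborhood of $x_0,\dots,x_k$. The planner therefore issues the same $p_0,\dots,p_{k+1}$ on $G_\epsilon$ as on $M$.

Let $x_\epsilon$ be the response of $G_\epsilon$ to $p_{k+1}$. By (3) and $V_0=1$, we have $\Phi(x_\epsilon)\le V_k+\delta$. Averaging (7) around $x_\epsilon$ and then applying (1) gives
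$$\|x_\epsilon-\hat x\|^2\le\langle G_\epsilon(x_\epsilon)-q,\ x_\epsilon-\hat x\rangle+C\epsilon\le C\epsilon,$$
where $C$ bounds $\|\tilde G-q\|$ within distance $1$ of $\mathcal X$. Let $\epsilon\to0$. ∎

**Lemma 3.** *Let $\gamma=K\theta$ and $\tau=4\theta/\kappa^2$. For every $k$,*
$$V_{k+1}+\gamma\big(\rho_k^2-\rho_{k+1}^2-\tau\rho_k^2\big)\le V_k+\delta.\tag{8}$$
*If $\rho_{k+1}<\rho_k$, then also*
$$\rho_{k+1}^2+\Big(\sqrt K\|w_{k+1}\|+\sqrt\gamma\,(\rho_k-\rho_{k+1})\Big)^2\le V_k+\delta.\tag{9}$$

*Proof.* Note that $\tau<1$, because $\theta<\kappa$. Write $x_{k+1}=(u,w)$. We apply Lemma 2 to points $\hat x=(\hat u,\hat w)$ with $\hat w=w\pm\zeta$, choosing the sign so that $|\hat w|=|w|+\zeta$. In both applications $|\hat u|\le1$ and $0\le\zeta\le\sqrt\theta$. Hence $|\hat w|\le\sqrt2+\sqrt\kappa\le\kappa$ and $\hat x\in\mathcal X$.

In the difference of the two sides of (6), the third coordinate contributes
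$$2(w-\xi)(\hat w-\xi)-(\hat w-\xi)^2=(w-\xi)^2-\zeta^2\ge-\zeta^2 .$$
So (6) holds if
$$S(v):=\langle Au-Av,\ \hat u-v\rangle-|\hat u-v|^2\ge\zeta^2\qquad\text{whenever }|v|\ge\rho.$$

*Step 1: proof of (8).* Take $\hat u=Au/(A-2\theta)$. Since $|A-2\theta|^2=\kappa^2-4\theta$, we have $|u|^2=(1-\tau)|\hat u|^2$. Substituting $Au=(A-2\theta)\hat u$ gives
$$S(v)=\langle\mathrm i\omega(\hat u-v)-\theta(\hat u+v),\ \hat u-v\rangle=\theta\big(|v|^2-|\hat u|^2\big).$$
Let $E=(\rho_k^2-|\hat u|^2)_+$. If $E>0$, apply Lemma 2 with $|\hat u|<\rho<\rho_k$ and $\zeta^2=\theta(\rho^2-|\hat u|^2)$. We have $\Phi(\hat x)\ge V_{k+1}+K\zeta^2$, so letting $\rho\uparrow\rho_k$ yields
$$V_{k+1}+\gamma E\le V_k+\delta.\tag{10}$$
If $E=0$, then (10) follows from (3). In both cases $|u|^2\ge(1-\tau)(\rho_k^2-E)$. Thus $\rho_k^2-\rho_{k+1}^2\le\tau\rho_k^2+E$, and (8) follows.

*Step 2: proof of (9).* Now $|u|=\rho_{k+1}$. Take $\hat u=u$, so that $S(v)=\theta|u-v|^2$. Apply Lemma 2 with $|u|<\rho<\rho_k$ and $\zeta=\sqrt\theta(\rho-|u|)$, and let $\rho\uparrow\rho_k$. ∎

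**Lemma 4.** *Suppose a run on (5), with any $n\ge3$, has nonincreasing $V_k$ and satisfies (8) and (9) for $k<N$, with $\delta=0$, $\gamma=4$ and some $\tau\in[0,1/4]$. Then $V_N\ge e^{-4\tau N}$.*

*Proof.* We first show by induction that $\rho_k>0$ and $V_k\le2\rho_k^2$. Both properties pass to $k+1$ if $\rho_{k+1}=\rho_k$, so let $\rho_{k+1}<\rho_k$. If $\rho_{k+1}=0$, then (8) gives $3\rho_k^2\le V_k$, a contradiction. If $V_{k+1}>2\rho_{k+1}^2$, then $\sqrt K\|w_{k+1}\|>\rho_{k+1}$, and (9) gives the contradiction
$$V_k>\rho_{k+1}^2+(2\rho_k-\rho_{k+1})^2\ge2\rho_k^2 .$$

Now put $b_k=V_k/\rho_k^2\in[1,2]$ and $\Delta_k=\rho_k^2/\rho_{k+1}^2-1\ge0$. Dividing (8) by $\rho_{k+1}^2$ gives
$$b_{k+1}+4\Delta_k-4\tau(1+\Delta_k)\le b_k(1+\Delta_k)\le b_k+2\Delta_k .$$
Hence $\Delta_k\le(2-4\tau)\Delta_k\le b_k-b_{k+1}+4\tau$. Since $b_0=1\le b_N$, summing gives $\sum_{k<N}\Delta_k\le4\tau N$. Therefore
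$$V_N\ge\rho_N^2=\prod_{k<N}(1+\Delta_k)^{-1}\ge e^{-4\tau N}.\qquad∎$$

*Proof of Theorem 2.* For (i), take $\theta=4/K$. Then $1+\theta\le\kappa$, $\gamma=4$ and $\tau=16/Q^2\le1/4$. Lemmas 3 and 4 give the claim.

For (ii), take $\gamma=2+Q\sqrt\delta/2$ and $\theta=\gamma/K$. Then $1+\theta\le3+\kappa/2\le\kappa$ and $\tau=4\gamma/Q^2$. Summing (8), and using $\rho_k\le1$ and $\rho_N^2\le V_N$, gives
$$(\gamma-1)(1-V_N)\le N\big(4\gamma^2/Q^2+\delta\big).$$
Divide by $\gamma-1$, and use $\gamma/(\gamma-1)\le2$ and $\delta/(\gamma-1)\le2\sqrt\delta/Q$. ∎

**Remark.** The class $\mathcal G$ places no common bound on the Lipschitz constant $L_1$ of $\mathrm DG$. Part (ii) survives any prescribed bound $L_1>0$, with $\delta+Q^{-2}$ in place of $\delta$, after the instance is dilated.

To see this, choose $\theta$ as above for $\delta+Q^{-2}$; it still satisfies $1+\theta\le\kappa$. The pair $(\rho_k,x_{k+1})$ lies in the compact set $[0,1]\times\{\Phi\le2\}$. For each pair, safety on one smooth game, either $M$ or some $G_\epsilon$, yields (10) with an error less than $Q^{-2}$. By continuity, that game also serves all nearby pairs, so finitely many games suffice. Replacing each of them by $R\,G(\cdot/R)$ on $R\mathcal X$ preserves $\mu$ and $\kappa$ and divides its $L_1$ by $R$. We make no such claim for part (i).

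Theorem 2 also applies to general fixed-point methods.

**Corollary 1.** *Suppose a deterministic method evaluates a map $T:\mathbb R^3\to\mathbb R^3$ at points $q_0,q_1,\dots$, with $q_0$ given. Suppose $\|q_k-Tq_k\|$ is nonincreasing whenever $T$ is nonexpansive and has a fixed point. Then for each $N\ge1$ there are a nonexpansive $T$ with a unique fixed point $q^*$, and a start $q_0\ne q^*$, for which*
$$\|q_N-Tq_N\|\ge\frac{\|q_0-q^*\|}{7\sqrt N}.$$

*Proof.* Take $K=1$ and $\kappa=8\sqrt N$ in Theorem 2. For $G\in\mathcal G$, the map $Tq=q-2x^*(-q)$ is nonexpansive by Lemma 1(i). Its only fixed point is $G(0)$. With $p_k=-q_k$, its residual at $q_k$ is $2\sqrt{V_k}$, so the method is a $0$-safe planner. On the game of Theorem 2(i), we have $\|q_0-q^*\|=8\sqrt N$ and $2\sqrt{V_N}\ge2e^{-1/2}>8/7$. ∎

The averaged iteration $q_{k+1}=(q_k+Tq_k)/2$ has nonincreasing residuals and rate $O(1/\sqrt N)$ [9]. It is therefore order-optimal among such methods, and Halpern's rate requires residuals that can increase.

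## IV. Incentive Adaptation under Bounded Overshoot

This section shows that Theorem 2(ii) is tight. The planner below uses neither derivatives of $G$ nor the value of $\kappa$.

**Theorem 3.** *Under Assumption 2, for each $\delta\in(0,1]$ there is a planner that is $\delta$-safe on $\mathcal G$ and has the following property. If $G\in\mathcal G_\kappa$, $\delta\ge Q^{-2}$, $p_0$ is admissible and $0<\varepsilon\le1/2$, then $V_k\le\varepsilon V_0$ for some*
$$k\le230\,\frac{Q}{\sqrt\delta}\ln\frac1\varepsilon .$$

The planner steers the response toward a sequence of nearby targets, in the manner of a reference governor [14]. For a target $y$ and a current incentive $p^0$, it runs Halpern's iteration
$$R_j=x^*(p^j)-y,\qquad p^{j+1}=\frac{1}{j+2}\,p^0+\frac{j+1}{j+2}\,\big(p^j+2\mu R_j\big).\tag{11}$$
We need a guarantee that is useful even for runs much shorter than $\kappa$.

**Lemma 5.** *For $G\in\mathcal G$, iteration (11) satisfies $\|R_j\|\le\|R_0\|$. If $G\in\mathcal G_\kappa$ and the responses to $p^0$ and $p^j$ are interior, then*
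$$\|R_j\|^2\le\frac{\|R_0\|^2}{1+j^2/(6\kappa^2)}.$$

*Proof of Theorem 3.* Translate so that $x^\dagger=0$. Put $\eta=\delta/3$ and $\nu=\min\{1,\eta K\}$. The planner works in phases. A phase begins at a response $\bar x$ whose gap $\bar V$ is the smallest so far. It ends at the first response with gap at most $\bar V/(1+\eta)$. If $\bar V=0$, the planner keeps its incentive forever.

*Step 1: a family of safe balls.* Let $g=\nabla\Phi(\bar x)$ and
$$\mathcal B=\big\{x:\ \langle g,x-\bar x\rangle+\tfrac{L_2}{2}\|x-\bar x\|^2\le\eta\bar V\big\}.$$
This is a ball containing $\bar x$, with center $y=\bar x-g/L_2$ and radius $r$ given by $r^2=\|g\|^2/L_2^2+2\eta\bar V/L_2$.

On $\mathcal B\cap\mathcal X$ we have $V\le(1+\eta)\bar V<c^*$. So $\mathcal B$ misses $\partial\mathcal X$ and lies in the interior. By convexity, for $0<s\le1$ the ball $s\mathcal B$ is also interior, and $V\le s(1+\eta)\bar V$ on it.

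By (2), $\|y\|+r\le2\sqrt{\bar V/\mu_\Phi}$ and $r^2\ge(2\bar V/\mu_\Phi)(K^{-2}+\eta/K)$. Therefore
$$\alpha:=\frac{r}{\|y\|+r}\ge\sqrt{\frac{\eta}{2K\nu}}.$$

*Step 2: the stages of a phase.* Begin with $s=1$. Given a response in $s\mathcal B$, run (11) with target $sy$ until the response $x$ satisfies $\|x-sy\|\le(1-\nu/4)sr$. Then replace $s$ by $s'=(1-\alpha\nu/4)s$ and repeat. The next stage starts in $s'\mathcal B$, because
$$\|x-s'y\|\le(1-\nu/4)sr+(s-s')\|y\|=s'r .$$

By Lemma 5, each stage stays in its ball. Hence every gap in the phase is at most $(1+\eta)\bar V$. Until the phase ends, all past gaps exceed $\bar V/(1+\eta)$. Since $(1+\eta)^2\le1+\delta$, the planner is $\delta$-safe on $\mathcal G$.

*Step 3: counting rounds.* We have $(1+\nu)^{-1/2}\le1-\nu/4$, and $\delta\ge Q^{-2}$ gives $\kappa^2\nu\ge1/3$. By Lemma 5, a stage takes at most $\lceil\kappa\sqrt{6\nu}\rceil\le5\kappa\sqrt\nu$ rounds.

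The phase has ended once $s\le e^{-2\eta}$. This takes at most $\lceil8\eta/(\alpha\nu)\rceil\le13\sqrt{\eta K/\nu}$ stages, so a phase takes at most $65Q\sqrt\eta$ rounds. At most $\lceil\ln(1/\varepsilon)/\ln(1+\eta)\rceil\le(2/\eta)\ln(1/\varepsilon)$ phases are needed. Multiplying, and using $130\sqrt3<230$, gives the bound. ∎

**Corollary 2.** *Let $\kappa\ge8$, $K\ge1$ and $\delta\in[0,1]$. Among planners that are $\delta$-safe on $\mathcal G$, informed or not, the optimal worst-case number of rounds to halve the gap is*
$$\Theta\big(\min\{\kappa^2K,\ \kappa\sqrt{K/\delta}\}\big).$$
*The worst case is over boxes, social costs with $L_2/\mu_\Phi=K$, games in $\mathcal G_\kappa$ and admissible $p_0$. The implied constants are absolute.*

*Proof.* Theorem 2(ii) gives the lower bound $\min\{Q^2,Q/\sqrt\delta\}/44$. For the upper bound, use Theorem 1 if $\delta<Q^{-2}$ and Theorem 3 otherwise. ∎

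## V. Incentive Adaptation under a Known Condition Number

The games built in Lemma 2 need not lie in $\mathcal G_\kappa$. A planner that knows $\kappa$ could therefore disregard them. We now show that, with enough agents, it still cannot accelerate.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge C$, $K\ge1$ and $n\ge4$, and take $\mu$, $\mathcal X$ and $\Phi$ as in (5). There are a linear game in $\mathcal G_\kappa$ and an admissible $p_0$ with $V_0=1$ on which every informed planner that is $0$-safe on $\mathcal G_\kappa$ satisfies*
$$V_N\ge\exp(-CN/Q^2)\qquad\text{for all }N\le n-3 .$$

Strongly monotone Lipschitz data cannot always be extended with the same constants [15], so we construct the competing games explicitly. Lemma 6 replaces Lemma 2. Lemma 7 supplies a convex-concave function from which the games are built.

**Lemma 6.** *Consider an informed planner that is $0$-safe on $\mathcal G_\kappa$ and runs on (5) with $\lambda<\kappa$. Let $\tilde G:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $\operatorname{Sym}(\mathrm D\tilde G)\succeq\mu'I$ and $\|\mathrm D\tilde G\|\le\kappa'$ almost everywhere, where $\mu'>1$ and $\kappa'<\kappa$. Suppose $\tilde G(x_j)=Mx_j$ for $j\le k$, and $\tilde G(\hat x)=Mx_{k+1}$ for some $\hat x\in\mathcal X$. Then $\Phi(\hat x)\le V_k$.*

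**Lemma 7.** *There are a constant $C_0\ge1$ and a function $f(s,z)$ on $\mathbb R^2$, with Lipschitz gradient and smooth outside finitely many axis-parallel lines, such that*

*(a) $|f_s|\le C_0$, and off those lines $f_{ss}\ge0\ge f_{zz}$ and $\|\nabla^2f\|\le C_0$;*

*(b) $\nabla f(s,0)=0$ for $s\ge0$;*

*(c) $f_s(s,1)\le-1$ and $f_z(s,1)=-s$ for $-1\le s\le0$.*

*Proof of Theorem 4.* Assume $\kappa\ge400C_0^3$. In (5), take $\lambda=\kappa/(4C_0)$ and $\theta=32C_0^2/K$, and put
$$\theta_0=\frac{\theta}{2C_0},\qquad\tau=\frac{2\theta_0(2+\theta)}{\lambda^2}\le\frac{1088\,C_0^3}{K\lambda^2}.$$
Then $\max\{2,1+\theta\}\le\lambda$, $\tau\le1/4$ and $\tau=O(Q^{-2})$. By Lemma 4, it suffices to prove (8) and (9) with $\delta=0$ and $\gamma=4$ for each $k<n-3$.

Write $x_{k+1}=(u,w)$ and $\rho=\rho_k$. If $|u|\ge\rho$, then (8) follows from descent and (9) is not required. So assume $|u|<\rho$. A general point is denoted by $(v,\xi)$.

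*Step 1: proof of (9).* Choose a unit vector $e$ with $w=\|w\|e$, and set
$$\tilde G(v,\xi)=\big(Av,\ 2\xi-4K^{-1/2}(\rho-|v|)_+\,e\big).$$
Its Jacobian has norm at most $\lambda+4<\kappa$. On a vector whose two blocks have norms $a$ and $b$, the quadratic form of $\mathrm D\tilde G-I$ is at least $\theta a^2-4K^{-1/2}ab+b^2$. This form is positive definite because $K\theta>4$.

The map agrees with $M$ at $x_0,\dots,x_k$. It sends $\hat x=(u,\ w+2K^{-1/2}(\rho-|u|)e)\in\mathcal X$ to $Mx_{k+1}$. Lemma 6 gives (9).

*Step 2: proof of (8) for small steps.* Let $\hat u=Au/(A-\theta_0)$ and $E=\rho^2-|\hat u|^2$. Expanding $|A-\theta_0|^2$ gives
$$|u|^2=(1-\tau_0)|\hat u|^2\qquad\text{with }0<\tau_0\le2\theta_0(1+\theta)/\lambda^2 .$$
If $E<2\theta_0\rho^2/\lambda^2$, then $|u|^2\ge(1-\tau)\rho^2$, and (8) follows from descent.

*Step 3: a competing game for large steps.* Now let $E\ge2\theta_0\rho^2/\lambda^2$, and define
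$$h=\frac{E}{2\rho},\qquad a=\max\Big\{h,\frac{\theta_0\rho}{\lambda}\Big\},\qquad t=\frac{\theta_0}{|f_s(-h/a,1)|},\qquad\zeta=\sqrt{\frac{t\rho h}{2}} .$$
Then $a\le\lambda h$, and $\theta_0/C_0\le t\le\theta_0$ by Lemma 7.

Since $w_0=0$ and $k+1<n-2$, there is a unit vector $e\in\mathbb R^{n-2}$ orthogonal to $w_0,\dots,w_{k+1}$. Let $\sigma(v)=(|v|^2-\rho^2)/(2\rho)$ for $|v|\le\rho$, and $\sigma(v)=|v|-\rho$ otherwise. This function is $C^1$, with $\|\nabla\sigma\|\le1$ and $0\preceq\nabla^2\sigma\preceq I/\rho$ almost everywhere. With $z=\langle\xi,e\rangle$, set
$$H(v,z)=t\rho a\,f\Big(\frac{\sigma(v)}{a},\frac z\zeta\Big),\qquad\tilde G(v,\xi)=\big(Av+\nabla_vH,\ \ 2\xi-H_z\,e\big).$$

The mixed derivatives of $H$ cancel in $\operatorname{Sym}(\mathrm D\tilde G)$. By Lemma 7(a), $H_{zz}\le0$ and
$$\nabla_v^2H=\frac{t\rho}{a}f_{ss}\,\nabla\sigma\nabla\sigma^\top+t\rho f_s\nabla^2\sigma\succeq-C_0t\,I\succeq-\frac\theta2I .$$
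Hence $\operatorname{Sym}(\mathrm D\tilde G)\succeq\min\{1+\theta/2,\,2\}\,I$ almost everywhere. Also $t\rho/a\le\lambda$ and $t\rho a/\zeta^2=2a/h\le2\lambda$, so
$$\|\mathrm D\tilde G\|\le\lambda+C_0t\rho a\max\{a^{-2},\zeta^{-2}\}+C_0t\le\lambda+2C_0\lambda+\theta/2<\kappa .$$

*Step 4: its response.* For $j\le k$ we have $\sigma(u_j)\ge0$ and $\langle w_j,e\rangle=0$. So $\tilde G(x_j)=Mx_j$ by Lemma 7(b).

Let $\hat x=(\hat u,w+\zeta e)$. It lies in $\mathcal X$, because $|\hat u|\le1$, $\|w\|\le1$ and $\zeta^2\le4C_0$. Since $\sigma(\hat u)=-h$, Lemma 7(c) gives $\nabla_vH=-\theta_0\hat u$ and $H_z=t\rho h/\zeta=2\zeta$ at $\hat x$. Thus $\tilde G(\hat x)=Mx_{k+1}$, and Lemma 6 gives
$$V_k\ge\Phi(\hat x)\ge V_{k+1}+K\zeta^2=V_{k+1}+KtE/4\ge V_{k+1}+4E .$$
Finally, $\rho^2-|u|^2=E+\tau_0|\hat u|^2\le E+\tau\rho^2$, which proves (8). ∎

## VI. Illustrative Example

The game of Theorem 2(ii) with $\delta=0$ has $\theta=2/K$ and costs
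$$\ell_1=\tfrac{1+\theta}{2}x_1^2-\omega x_1x_2,\qquad\ell_2=\tfrac{1+\theta}{2}x_2^2+\omega x_1x_2,\qquad\ell_3=x_3^2 .$$
On this game, planner (4) keeps $w=0$ and multiplies $u$ by $1-1/(KA)$ in each round. The gap is multiplied by exactly $1-(2+3/K)/Q^2$, so it is halved within $\lceil0.35\,Q^2\rceil$ rounds. Every planner that is $0$-safe on $\mathcal G$ needs at least $Q^2/32$ rounds.

A single Newton step would issue $p=0$ and solve this game exactly. However, Lemmas 2 and 3 produce games that coincide with it on all of $\{|u|\ge1\}$ and respond to $p=0$ arbitrarily close to $(0,0,\sqrt{2/K})$. In those games the same step nearly doubles the gap.

## VII. Concluding Remarks

We studied deterministic planners that observe equilibria and must limit increases of the social cost in an unknown strongly monotone game. With no increase allowed, the social-gradient method is optimal up to a constant, and hypergradients do not improve the order of its worst-case rate. Acceleration begins when the tolerated overshoot exceeds order $1/(\kappa^2K)$. At constant overshoot, the halving time falls from order $\kappa^2K$ to order $\kappa\sqrt K$.

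Three questions remain. For $\delta>0$, our bounds match for the halving time, and we do not determine the optimal dependence on $\varepsilon$. Theorem 4 needs many agents, so a planner that knows $\kappa$ might do better in fixed dimension. Finally, our arguments do not cover randomized planners that may violate (3) with small probability.

## Appendix: Proofs of Supporting Lemmas

### A. Proof of Lemma 1

Add (1) for $p$, tested at $x'$, to (1) for $p'$, tested at $x$. This gives
$$\langle p-p',x'-x\rangle\ge\langle G(x')-G(x),x'-x\rangle\ge\mu\|x-x'\|^2 .$$
At interior responses, $p=-G(x)$ and $p'=-G(x')$, which gives (ii). ∎

### B. Proof of Lemma 5

Let $d_j=(p^j-p^0)/\mu$, so that $d_{j+1}=\frac{j+1}{j+2}(d_j+2R_j)$. Lemma 1(i) reads
$$\langle d_i-d_j,\ R_j-R_i\rangle\ge\|R_i-R_j\|^2.\tag{12}$$

*Step 1.* This is the standard potential argument for Halpern's iteration [5], [6]. We have
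$$d_j-d_{j+1}=\frac{d_{j+1}}{j+1}-2R_j=\frac{d_j-2(j+1)R_j}{j+2}.$$
Apply (12) to the indices $j$ and $j+1$, pairing the first expression with $R_{j+1}$ and the second with $R_j$. With $P_j=\langle R_j,d_j\rangle-j\|R_j\|^2$, this gives $P_{j+1}/(j+1)\ge P_j/(j+2)$. Since $P_0=0$, every $P_j$ is nonnegative.

*Step 2.* Applying (12) to the indices $0$ and $j$ gives $\langle d_j,R_0-R_j\rangle\ge0$ and $\|d_j+2R_j-2R_0\|\le\|d_j\|$. The latter yields $\|d_j\|\le j\|R_0\|$ by induction. For $j\ge1$, the vector $\bar d=d_j/j$ therefore satisfies
$$\|R_j\|^2\le\langle R_j,\bar d\rangle\le\langle R_0,\bar d\rangle,\qquad\|R_j\|\le\|\bar d\|\le\|R_0\| .$$

Put $\Delta=\|R_0\|^2-\|R_j\|^2$. Expanding the squares gives $\|\bar d-R_j\|^2\le\Delta$ and $\|\bar d-R_0\|^2\le2\Delta$. Hence $\|R_0-R_j\|^2\le(1+\sqrt2)^2\Delta\le6\Delta$. By Lemma 1(ii),
$$j^2\|R_j\|^2\le\|d_j\|^2\le\kappa^2\|R_0-R_j\|^2\le6\kappa^2\Delta,$$
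which rearranges to the claim. ∎

### C. Proof of Lemma 6

Let $d(x)$ be the distance from $x$ to $\{x_0,\dots,x_k\}$. For small $\epsilon>0$, define $\chi=0$ where $d\le\epsilon^2$, $\chi=1$ where $d\ge\epsilon$, and $\chi=\ln(d/\epsilon^2)/\ln(1/\epsilon)$ in between. Almost everywhere, the Lipschitz map $M+\chi(\tilde G-M)$ has Jacobian
$$(1-\chi)M+\chi\,\mathrm D\tilde G+(\tilde G(x)-Mx)\nabla\chi^\top .$$
The last term has norm at most $2\kappa/\ln(1/\epsilon)$, because $\|\tilde G(x)-Mx\|\le2\kappa\,d(x)$.

Both $M$ and $\mathrm D\tilde G$ satisfy the convex conditions $\operatorname{Sym}(\cdot)\succeq I$ and $\|\cdot\|\le\kappa$ with a uniform margin. So the displayed Jacobian satisfies them for small $\epsilon$. Convolution with an $(\epsilon^2/2)$-mollifier then gives a smooth $G_\epsilon\in\mathcal G_\kappa$. It equals $M$ near $x_0,\dots,x_k$, and $G_\epsilon\to\tilde G$ uniformly.

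The planner issues the same $p_0,\dots,p_{k+1}$ on $G_\epsilon$ as on $M$. The response $x_\epsilon$ to $p_{k+1}$ therefore has $\Phi(x_\epsilon)\le V_k$. By (1) and strong monotonicity, $\|x_\epsilon-\hat x\|\le\|G_\epsilon(\hat x)-\tilde G(\hat x)\|\to0$. ∎

### D. Proof of Lemma 7

Set $f_0(0,0)=0$, and elsewhere
$$f_0(s,z)=\begin{cases}-sz^2/(s+z),&s\ge0,\ z\ge0,\\-sz,&s\le0,\ z\ge0,\\-s^2z/(s+z),&s\le0,\ z\le0,\\0,&s\ge0,\ z\le0.\end{cases}$$
The values and gradients agree across the axes. The gradient is $(-z,0)$ on the positive $z$-axis, $(0,-s)$ on the negative $s$-axis, and zero on the other two half-axes. Each piece is homogeneous of degree two and smooth on its closed quadrant away from the origin. So $f_0$ is $C^1$ with bounded Hessian.

In the first quadrant,
$$\partial_{ss}f_0=\frac{2z^3}{(s+z)^3}\ge0,\qquad\partial_{zz}f_0=-\frac{2s^3}{(s+z)^3}\le0,\qquad|\partial_sf_0|\le z,\qquad|\partial_zf_0|\le2z .$$
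In particular, $\nabla f_0$ is bounded on $\{s\ge-2,\ |z|\le2\}$.

Let $\varphi$ be smooth, with $0\le\varphi'\le1$, $\varphi(t)=t$ on $[-1,1]$, and $\varphi'=0$ outside $[-2,2]$. Let $\psi(s)=\varphi(s)$ for $s\le0$ and $\psi(s)=s$ for $s\ge0$. Then $f_1(s,z)=f_0(\psi(s),\varphi(z))$ has bounded gradient, and its Hessian is bounded by some constant $b$. Moreover, $\partial_{ss}f_1\ge0$ outside $-2\le s\le0$, and $\partial_{zz}f_1\le0$ for $0<z<1$.

Let $\beta$ be the $C^1$ function that vanishes on $[0,\infty)$, has $\beta''=1$ on $(-2,0)$, and is affine on $(-\infty,-2]$. Define
$$f(s,z)=f_1(s,z)+b\,\beta(s)-\tfrac b2\operatorname{dist}(z,[0,1])^2 .$$
The added terms correct the signs of $f_{ss}$ and $f_{zz}$ in the remaining regions. Since $-2\le\beta'\le0$, this gives (a). On $\{s\ge0,\ z=0\}$ all three terms have zero gradient, which gives (b). For $-1\le s\le0$ we have $\nabla f(s,1)=(-1+bs,\,-s)$, which gives (c). ∎
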